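# Uniform Sandwich Bounds for the Likelihood Function of Spatial Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann bounded the Kriging likelihood criterion in terms of the condition number of the correlation matrix, for small distance weights and under an eigenvalue condition that the Gaussian model typically violates. Here the criterion is determined up to constant factors without any eigenvalue condition. The constants are uniform over all distance weights and over a nonparametric class of axis-aligned models, which contains the Gaussian, Matérn and power exponential families. For ordinary Kriging at arbitrary distinct sites, and for responses outside finitely many explicit subspaces, it follows that *a single bound on the condition number holds for all models of the class that are at least as likely as uncorrelated noise*. Sharp exponents are obtained for the Gaussian model. If the axes of that model are trained as well, the number of samples beyond which the bound holds for almost all ordinary Kriging data in $d$ dimensions is shown to be of exact order $d^3$.

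## 1. Introduction

The hyperparameters of a Kriging predictor are usually trained by minimizing a likelihood criterion ML, each evaluation of which requires solving a system with the correlation matrix $R$. It is therefore natural to ask whether training can drive $R$ towards singularity. The main theorem of Zimmermann [1, Theorem 3.1] states that
$$c_1\operatorname{cond}(R(\theta))\le \mathrm{ML}(\theta)\le c_2\operatorname{cond}(R(\theta))\tag{1.1}$$
for a fixed model and small distance weights $\theta$. It assumes distinct eigenvalues, nonzero eigenvalue derivatives at $\theta=0$ along the diagonal, and a nondegenerate limiting residual.

Several papers bear on this result. Kok [2] gives Gaussian examples in which the criterion keeps decreasing as $\theta\to0$, and Zimmermann [3] studies the exceptional conditioning of that model. Schaback [4] and Barthelmé and Usevich [5] obtain the orders of the eigenvalues from Vandermonde matrices when a single scale parameter tends to zero. Gu, Wang and Berger [6] derive tail rates of the likelihood for product models whose first-order terms are nonsingular. Karvonen and Oates [7] characterize, for Sobolev kernels with fixed variance, the data for which the estimated length scale is infinite. Closest to our work is Muré [8, Lemma 8]. For a fixed smooth isotropic model and data outside a hyperplane, he shows that the variance estimate grows like the reciprocal of the smallest eigenvalue of the correlation matrix compressed to the contrasts. In [9] he treats anisotropic Matérn models with a view to posterior existence. More recently, Scott [10] reports trained models that are too ill-conditioned for double precision, and Pramanick and Karvonen [11] study Gaussian length scale estimates for growing samples.

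In this paper the data are fixed, while the distance weights may tend to zero or infinity at unrelated rates. The correlation function may vary too, so trained smoothness parameters, sums of models and nuggets are covered. There are three results.

1. Theorem 3.1 determines ML up to constants that depend only on the sites and the regression matrix. For nondegenerate responses it gives the lower bound in (1.1) on the whole model class. This holds at arbitrary sites for constant regression, and at sufficiently many generic sites for general regression.
2. Theorem 4.1 characterizes exactly the data for which the axis-aligned Gaussian model penalizes ill-conditioning. For constant regression, nondegenerate responses and $n$ generic sites, the sharp exponents replacing those in (1.1) are $n/(d+1)$ and $n/2$.
3. Theorem 4.2 treats the Gaussian model with a full matrix of distance weights and constant regression. The lower bound holds for almost all data if $n\ge60d^3$. For $d\ge14$ it fails on a set of positive measure at some $n\ge d^3/48$, although there are only $d(d+1)/2$ hyperparameters.

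Section 2 fixes the setting. Section 3 contains the main theorem, and Section 4 the results on the Gaussian model. Section 5 gives examples in which training fails once a hypothesis is dropped.

## 2. Kriging and Its Correlation Models in Brief

Let $x^1,\dots,x^n\in\mathbb R^d$ be distinct sites with responses $Y=(y_1,\dots,y_n)^T$. The regression matrix $F\in\mathbb R^{n\times(p+1)}$ has rank $p+1<n$, first column $\mathbf 1$, and range $\mathcal F$. Ordinary Kriging is the case $p=0$. For a nonsingular correlation matrix $R$, the criterion to be minimized is $\mathrm{ML}(R)=(\sigma^2)^n\det R$, where
$$n\sigma^2=\min_{Z\in Y+\mathcal F}Z^TR^{-1}Z=\max_{0\ne a\perp\mathcal F}\frac{\langle a,Y\rangle^2}{a^TRa}.\tag{2.1}$$
The second expression is the dual formula for the distance to a subspace.

We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants. For symmetric matrices they refer to quadratic forms. The eigenvalues of $R$ are $\lambda_1\ge\dots\ge\lambda_n$. Since $1\le\lambda_1\le n$, we have $\operatorname{cond}(R)\asymp1/\lambda_n$. Taking $Z=Y$ in (2.1) gives
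$$\mathrm{ML}(R)\le\Big(\frac{\|Y\|^2}{n}\Big)^n\prod_{j=1}^n\frac{\lambda_j}{\lambda_n}.\tag{2.2}$$

Let $\Phi_m$ be the set of continuous $\varphi$ with $\varphi(0)=1$ for which $\varphi(\|h\|)$ is positive semidefinite on $\mathbb R^m$. By Schoenberg's theorem [12], every such function has the form
$$\varphi(\|h\|)=E\exp(\mathrm i\rho\langle\xi,h\rangle),\tag{2.3}$$
with $\xi$ uniform on the unit sphere of $\mathbb R^m$ and $\rho\ge0$ independent of $\xi$.

**Convention 1.** The class $\mathcal K$ is the convex hull of the unit matrix $I$ and all matrices $(r(x^i-x^j))_{i,j}$ with
$$r(h)=\prod_{J\in\pi}\varphi_J\Big(\Big(\sum_{k\in J}\theta_kh_k^2\Big)^{1/2}\Big),\qquad \varphi_J\in\Phi_{|J|+1},\quad\theta\in[0,\infty)^d,\tag{2.4}$$
where $\pi$ is any partition of $\{1,\dots,d\}$.

Both product and radial models are included. The Gaussian, Matérn, power exponential and rational quadratic functions belong to every $\Phi_m$, whatever their shape parameters. The spherical function is allowed for $|J|\le2$.

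Put $A=\{0,\dots,n-1\}^d$ and $v_\alpha=((x^i)^\alpha)_{i\le n}$. By tensor product interpolation, the $v_\alpha$ with $\alpha\in A$ span $\mathbb R^n$. A set $L\subset A$ is a *lower set* if $\gamma\le\alpha\in L$ (componentwise) implies $\gamma\in L$. We then call $\operatorname{span}\{v_\alpha:\alpha\in L\}$ a *monomial subspace*. Define
$$\delta(Y)=\min\{\operatorname{dist}(Y,\mathcal F+H):\ H\text{ a monomial subspace},\ \mathcal F+H\ne\mathbb R^n\}.\tag{2.5}$$
The responses are *nondegenerate* if $\delta(Y)>0$. This excludes finitely many proper subspaces, none of which depends on the model.

The sites are *generic* if any $n$ of the vectors $v_\alpha$, $\alpha\in A$, are linearly independent. Distinct monomials are independent functions, so this holds on an open set of full measure. At generic sites each coordinate takes $n$ distinct values.

## 3. Uniform Bounds on the Maximum Likelihood Function—When Model Training Is Safe: Part I

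**Theorem 3.1.** *The following statements hold for every nonsingular $R\in\mathcal K$ and every $Y$, with constants depending only on the sites and on $F$.*

*(1) There are monomial subspaces $H_0\subset\dots\subset H_n$, with $\dim H_j=j$ and independent of $Y$, such that*
$$\mathrm{ML}(R)\asymp\det R\cdot\max_{1\le j\le n}\Big(\frac{\operatorname{dist}(Y,\mathcal F+H_{j-1})^2}{\lambda_j}\Big)^n.\tag{3.1}$$

*(2) If $p=0$, then*
$$\delta(Y)^{2n}\prod_{j=1}^n\frac{\lambda_j}{\lambda_n}\lesssim\mathrm{ML}(R)\lesssim\|Y\|^{2n}\prod_{j=1}^n\frac{\lambda_j}{\lambda_n}.\tag{3.2}$$

*(3) Suppose that $p=0$, or that the sites are generic and $n\ge p+1+d(p+1)(p+2)/2$. Then*
$$\delta(Y)^{2n}\operatorname{cond}(R)\lesssim\mathrm{ML}(R)\lesssim\|Y\|^{2n}\operatorname{cond}(R)^{n-1}.\tag{3.3}$$
*If moreover $\delta(Y)>0$ and $\mathrm{ML}(R)\le\mathrm{ML}(I)$, then*
$$\operatorname{cond}(R)\lesssim(\|Y\|/\delta(Y))^{2n}.\tag{3.4}$$

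**Remark 3.2.** (1) The bound (3.4) applies to every global minimizer over any subfamily of $\mathcal K$ whose closure contains $I$. Its constant depends on the sites and may be very large, so there is no conflict with [10].

(2) Neither exponent in (3.3) can be improved in general. Let $p=0$ and $\delta(Y)>0$, and apply (3.2) as $\varepsilon\to0$. The matrices $(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$ attain the exponent $1$. If exactly one pair of sites shares its first coordinate, the Gaussian model with $\theta=(1,\varepsilon,\dots,\varepsilon)$ has a limit of rank $n-1$ and attains the exponent $n-1$.

(3) The estimate (1.1) describes the regime in which $\lambda_2/\lambda_n$ is bounded. Indeed, for any correlation matrix with nonnegative entries, interlacing gives $1-R_{ij}\le\lambda_2$. Hence $a^TRa\le n\lambda_2\|a\|^2$ for $a\perp\mathbf 1$, and in this regime (2.1) and (2.2) give (1.1) for all $Y\notin\mathcal F$. Conversely, in the setting of (3.2) with $\delta(Y)>0$, the upper bound in (1.1) forces $\lambda_2/\lambda_n$ to be bounded.

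(4) The derivative condition of [1] bounds $\lambda_2/\lambda_n$ along the diagonal, but not necessarily off it. For the sites $(0,0),(1,0),(0,1)$ and $r(h)=e^{-\theta_1|h_1|-\theta_2|h_2|}$, we have $\det R=(1-e^{-2\theta_1})(1-e^{-2\theta_2})$ and $\lambda_2\asymp\max\theta_k$ near zero. Thus $\lambda_3\asymp\min\theta_k$. For the Gaussian model with $n>d+1$, the ratio is unbounded even on the diagonal; see (4.2).

The proof rests on two lemmata. The first replaces $R$ by a weighted Vandermonde matrix
$$M(m)=\sum_{\alpha\in A}m_\alpha v_\alpha v_\alpha^T.$$
This idea comes from flat limit theory [4, 5]; what we need in addition is uniformity in the weights and in the model. The second lemma analyzes $M(m)$ by the greedy selection of monomials familiar from Möller and Buchberger [13].

**Lemma 3.3.** *For every $R\in\mathcal K$ there is a random vector $t\in[0,1]^d$ such that $R\asymp M(m)$ with $m_\alpha=E\,t^{2\alpha}$, where $0^0=1$. The constants depend only on the sites.*

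*Proof.* Let $\mu_\pi$ be the product, over $J\in\pi$, of the projections onto $\mathbb R^{J}$ of the uniform distributions on the unit spheres of $\mathbb R^{|J|+1}$. Each factor has a density proportional to $(1-\|\omega\|^2)^{-1/2}$ on the unit ball. So $\mu_\pi$ is supported in $[-1,1]^d$, and its density is bounded below on $[-b,b]^d$, where $b=1/(2\sqrt d)$. By (2.3), the matrix of (2.4) is an average of matrices $R_{\pi,s}$ given by
$$a^TR_{\pi,s}a=\int\Big|\sum_{i}a_i\prod_k e^{\mathrm is_k\omega_kx^i_k}\Big|^2d\mu_\pi(\omega),\tag{3.5}$$
with $s_k=\rho_J\sqrt{\theta_k}$ for $k\in J$. We show, uniformly in $s\in[0,\infty)^d$, that
$$a^TR_{\pi,s}a\asymp\sum_{\alpha\in A}t^{2\alpha}\langle a,v_\alpha\rangle^2,\qquad t_k=\min(1,s_k).\tag{3.6}$$
The matrix $I$ satisfies the same estimate with $t=(1,\dots,1)$, and there are finitely many partitions. The lemma thus follows from (3.6) by averaging.

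Fix a coordinate and drop its index. Choose distinct nodes $z_0,\dots,z_{n-1}$ that include all its values at the sites, and put $N_j(x)=\prod_{l<j}(x-z_l)$. For $s>0$, Newton's formula gives, at every node $x$,
$$e^{\mathrm is\omega x}=\sum_{j=0}^{n-1}t^j\psi_j(s,\omega)N_j(x),\tag{3.7}$$
where $t^j\psi_j$ is the divided difference of $z\mapsto e^{\mathrm is\omega z}$ at $z_0,\dots,z_j$. By the Hermite–Genocchi formula, $\psi_j$ extends continuously to $s=0$ with value $(\mathrm i\omega)^j/j!$, and (3.7) remains true there. For $s\ge1$, the $\psi_j$ arise from the functions $e^{\mathrm is\omega z_l}$ by a fixed invertible triangular transformation. In particular, they are bounded for $s\ge0$ and $|\omega|\le1$.

The Gram matrix of $\psi_0(s,\cdot),\dots,\psi_{n-1}(s,\cdot)$ in $L^2(-b,b)$ is continuous in $s$. It is positive definite for every $s\ge0$, because distinct exponentials, and distinct powers, are linearly independent. It also has a positive definite limit as $s\to\infty$, because the Gram matrix of the exponentials tends to $2bI$. Its smallest eigenvalue is therefore bounded below uniformly in $s$.

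Now multiply (3.7) over the coordinates. The exponential sum in (3.5) becomes $\sum_\alpha t^\alpha\langle a,N_\alpha\rangle\psi_\alpha(s,\omega)$, where $\psi_\alpha$ and $N_\alpha$ are tensor products and $N_\alpha$ is evaluated at the sites. The Gram matrix of the $\psi_\alpha$ on $[-b,b]^d$ is a Kronecker product of the matrices above. The two bounds just obtained show that (3.5) is comparable to $\sum_\alpha t^{2\alpha}\langle a,N_\alpha\rangle^2$. Finally, $N_\alpha$ is a fixed combination of the $v_\gamma$ with $\gamma\le\alpha$, and vice versa. Since $t^{2\alpha}\le t^{2\gamma}$ for such $\gamma$, (3.6) follows. □

Let $m_\alpha\ge0$ be componentwise nonincreasing in $\alpha$, with $m_0=1$. List $A$ by decreasing $m_\alpha$, breaking ties by increasing $|\alpha|$ and then lexicographically. Every initial segment of this list is a lower set. Select $\alpha$ whenever $v_\alpha$ is not in the span of its predecessors. This yields indices $\alpha^1=0,\alpha^2,\dots,\alpha^n$ and monomial subspaces $H_j=\operatorname{span}\{v_{\alpha^1},\dots,v_{\alpha^j}\}$, with $H_0=\{0\}$.

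**Lemma 3.4.** *If $R\asymp M(m)$ is nonsingular, then*
$$\lambda_j\asymp m_{\alpha^j},\qquad \sigma^2\asymp\max_j\frac{\operatorname{dist}(Y,\mathcal F+H_{j-1})^2}{\lambda_j}.\tag{3.8}$$
*The constants depend only on the sites, on $F$, and on the constants in the hypothesis.*

*Proof.* There are finitely many orderings of $A$, so we may fix one. Each unselected $v_\alpha$ is a fixed combination of selected vectors whose weights are at least $m_\alpha$. Hence $R\asymp V\operatorname{diag}(m_{\alpha^j})V^T$ with the invertible matrix $V=(v_{\alpha^1},\dots,v_{\alpha^n})$. The Courant–Fischer theorem gives the first claim. For $Z=Vc$, the monotonicity of the $\lambda_j$ gives
$$Z^TR^{-1}Z\asymp\sum_j\frac{c_j^2}{\lambda_j}\asymp\max_j\frac{\sum_{i\ge j}c_i^2}{\lambda_j}\asymp\max_j\frac{\operatorname{dist}(Z,H_{j-1})^2}{\lambda_j}.$$
Minimizing over $Z\in Y+\mathcal F$ proves the lower bound for $\sigma^2$.

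The vectors $v_{\alpha^j}\notin\mathcal F+H_{j-1}$ span a complement of $\mathcal F$. The projection $P$ onto it along $\mathcal F$ maps $\mathcal F+H_j$ into $H_j$ for every $j$. Thus $Z=PY$ lies in $Y+\mathcal F$ and satisfies $\operatorname{dist}(Z,H_j)\le\|P\|\operatorname{dist}(Y,\mathcal F+H_j)$ for all $j$. This proves the upper bound. □

*Proof of Theorem 3.1.* Part (1) follows from the two lemmata. Both $\mathcal F$ and $H_{n-p-1}$ contain $\mathbf 1$, so their sum has dimension at most $n-1$. Taking $j=n-p$ in (3.1) gives
$$\mathrm{ML}(R)\gtrsim\delta(Y)^{2n}\prod_{j=1}^n\frac{m_{\alpha^j}}{m_*},\qquad m_*=m_{\alpha^{n-p}}.\tag{3.9}$$
Together with (2.2), this proves (3.2), and (3.3) for $p=0$.

Now let the sites be generic. Then $\alpha^1,\dots,\alpha^n$ are the first $n$ indices of the list, and $L=\{\alpha^1,\dots,\alpha^{n-p}\}$ is a lower set. Put
$$\eta=\max\{m_{\gamma+e_k}/m_\gamma:\ \gamma,\gamma+e_k\in L\}\in(0,1].$$
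Every nonzero element of $L$ is a successor $\gamma+e_k$ of some $\gamma\in L$. So the number $N$ of elements with a successor in $L$ satisfies
$$N\ge\frac{n-p-1}{d}\ge1+p+\frac{p(p+1)}2.$$
Each of these elements has $m_\gamma/m_*\ge1/\eta$. One of them is the origin, which has $m_0/m_*=1/m_*$.

Take $\gamma,k$ attaining $\eta$. By the Cauchy–Schwarz inequality, $l\mapsto E\,t^{2(\gamma+le_k)}$ is log-convex, so all its successive ratios are at least $\eta$. Let $\gamma'$ be the last point of $L$ on this ray. Since $\gamma'_k\le n-p-1$, the points $\gamma'+ie_k$, $1\le i\le p$, lie in $A\setminus L$. Their weights are at least $\eta^im_*$. It follows that $m_{\alpha^{n-p+i}}\ge\eta^im_*$ for $1\le i\le p$. The product in (3.9) is therefore at least
$$m_*^{-1}\eta^{-(N-1)+p(p+1)/2}\ge m_*^{-1}\eta^{-p}\ge m_{\alpha^n}^{-1}\asymp\operatorname{cond}(R).$$
With (2.2), this proves (3.3). Finally, (3.4) follows from $\mathrm{ML}(I)\le(\|Y\|^2/n)^n$. □

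**Remark 3.5.** Let $p=0$. On a neighborhood of any generic configuration of sites, the constants in both lemmata can be chosen uniformly, and $\delta(Y)$ is continuous in the sites. Indeed, the nodes in Lemma 3.3 are then the coordinates themselves, and the Gram matrices are jointly continuous in the nodes and in $s\in[0,\infty]$. For each ordering in Lemma 3.4, the selected indices stay the same, while $V$, $P$ and the expansion coefficients vary continuously. All monomial subspaces keep their dimensions.

## 4. When Model Training Is Safe: Part II

We turn to the Gaussian model $r(h)=\exp(-h^T\Theta h)$, first with $\Theta=\operatorname{diag}(\theta)$. For $w\in[0,\infty)^d$, let $H(w,\tau)=\operatorname{span}\{v_\alpha:\alpha\in A,\ \langle w,\alpha\rangle\le\tau\}$, and put
$$E_j(w)=\min\{\tau\ge0:\dim H(w,\tau)\ge j\},\qquad D(w)=\min\{\tau\ge0:Y\in\mathcal F+H(w,\tau)\},$$
$$G(w)=nD(w)-\sum_{j=1}^nE_j(w).$$

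**Theorem 4.1.** *Let $\Theta=\operatorname{diag}(\theta)$ and $w_k=\max(0,-\ln\theta_k)$. The following estimates are uniform in $\theta\in(0,\infty)^d$.*

*(1) For arbitrary sites and $F$, and any fixed $Y\notin\mathcal F$,*
$$\ln\mathrm{ML}=G(w)+O(1),\qquad\ln\operatorname{cond}(R)=E_n(w)+O(1).\tag{4.1}$$
*Moreover, $\operatorname{cond}(R)\to\infty$ implies $\mathrm{ML}\to\infty$ if and only if $G(w)>0$ for all $w$ with $E_n(w)>0$.*

*(2) Let $p=0$ and $\delta(Y)>0$. Then $\mathrm{ML}\gtrsim\delta(Y)^{2n}\operatorname{cond}(R)^{n/(d+1)}$, so (3.4) holds with the exponent $2(d+1)$ in place of $2n$. At generic sites, also $\mathrm{ML}\lesssim\|Y\|^{2n}\operatorname{cond}(R)^{n/2}$. At such sites the exponent $n/2$ is always attained, and $n/(d+1)$ is attained whenever $n=\binom{K+d}{d}$ for an integer $K$.*

For $d=1$ and $p=0$, the criterion in (1) says that the interpolating polynomial of the data has degree greater than $(n-1)/2$.

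*Proof.* Apply Lemma 3.3 with the partition into singletons. Then $t_k^2=\min(1,\rho_k^2\theta_k)$, where the $\rho_k$ are independent Rayleigh variables. The quotient $t_k^2/\min(1,\theta_k)$ lies between $\min(1,\rho_k^2)$ and $\max(1,\rho_k^2)$. We may therefore use Lemma 3.4 with
$$m_\alpha=e^{-\langle w,\alpha\rangle},\qquad\text{so that}\qquad\lambda_j\asymp e^{-E_j(w)},\quad\sigma^2\asymp e^{D(w)}.\tag{4.2}$$
This proves (4.1). The criterion is necessary because $G$ and $E_n$ are positively homogeneous. For sufficiency, note that both are linear on each of the finitely many closed polyhedral cones defined by an ordering of the numbers $\langle w,\alpha\rangle$. Also, $E_n=0$ implies $G=0$. Applying the criterion to the generators of these cones gives $G\ge cE_n$ for some $c>0$.

For (2), formula (3.2) reduces the task to estimating $\sum_j(E_n-E_j)$. The selected indices form a lower set. To see this, suppose that $v_\alpha$ is a combination of earlier vectors, and multiply entrywise by the $k$th coordinates. The order is translation invariant, and $x_k^n$ is a combination of lower powers at the sites. So $v_{\alpha+e_k}$ is a combination of earlier vectors too.

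Zhai's inequality [14, Lemma 3] states that every finite lower set $L\subset\mathbb N_0^d$ satisfies
$$\sum_{\alpha\in L}\langle w,\alpha\rangle\le\frac d{d+1}\,|L|\max_{\alpha\in L}\langle w,\alpha\rangle\tag{4.3}$$
for positive $w$, and hence by continuity for $w\ge0$. Thus $\sum_j(E_n-E_j)\ge nE_n/(d+1)$.

At generic sites, consider the first $j$ and the first $n+1-j$ indices of the list. Their sumset lies in $A$, since both are lower sets. It has at least $n$ elements, since $|L+L'|\ge|L|+|L'|-1$ in $\mathbb Z^d$. Hence $E_j+E_{n+1-j}\ge E_n$, which gives $\sum_j(E_n-E_j)\le nE_n/2$. Equality holds here on the ray through $w=(1,n,\dots,n)$. If $n=\binom{K+d}d$, equality holds in (4.3) on the ray through $w=(1,\dots,1)$. □

If $\Theta$ ranges over all positive definite matrices, the axes are trained too. The finitely many subspaces in (2.5) then become continuous families, which may cover an open set of responses.

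**Theorem 4.2.** *Let $p=0$ and $d\ge2$, and consider the Gaussian model with arbitrary positive definite $\Theta$.*

*(1) Let $n\ge60d^3$. Suppose that the numbers $x^i_k,y_i$ are algebraically independent over $\mathbb Q$, as is the case for almost all data. Then there is $c>0$, depending on the data, such that $\mathrm{ML}\ge c\operatorname{cond}(R)$ for all $\Theta$.*

*(2) Let $d\ge14$, $q=\lfloor d/2\rfloor$ and $n=\binom{q+3}3+q(d-q)$, so that $n\ge d^3/48$. For all generic sites there is a nonempty open set of nonconstant responses with $\inf_\Theta\mathrm{ML}=0$.*

We first show that no rotation makes many sites degenerate. Put $\kappa=d(d-1)/2$. For $1\le q\le d$, put $g=\lfloor q/2\rfloor+1$. Let $l=\kappa$ if $q=1$, and $l=\lceil3d/g\rceil$ otherwise. Then
$$\binom{g+l}g>\kappa.\tag{4.4}$$
This is clear for $q=1$. For $q\ge2$, the left side exceeds $\binom g2\binom l2\ge(gl)^2/16\ge9d^2/16$.

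**Lemma 4.3.** *In the setting of Theorem 4.2(1), let $U$ be orthogonal and $z^i=Ux^i$. There is a set $B$ of $\kappa$ indices such that the numbers $z^i_k,y_i$ with $i\notin B$ are algebraically independent. For each $q$, it has a partition $B=B_1\cup B_2$ with $|B_2|\le3d$ such that:*

*(a) the numbers $z^i_1$, $i\notin B_2$, are distinct;*

*(b) arbitrary values at the points $\bar z^i=(z^i_1,\dots,z^i_q)$, $i\in B_1$, can be interpolated by a polynomial of degree at most $l$.*

*Proof.* The orthogonal group is a variety of dimension $\kappa$ over $\mathbb Q$, so $\mathbb Q(U)$ has transcendence degree at most $\kappa$. The numbers $z^i_k,y_i$ generate the data over $\mathbb Q(U)$. A transcendence basis over $\mathbb Q(U)$ chosen among them thus omits at most $\kappa$ of them. Let $B$ consist of $\kappa$ indices, including those of the omitted numbers.

Let $\mathbb K$ be the field generated by the first $q$ rows of $U$. Over $\mathbb K$, each $x^i$ is determined by $\bar z^i$ and $d-q$ of its own coordinates. Hence, for every index set $S$,
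$$\operatorname{trdeg}_{\mathbb K}\mathbb K(\bar z^i:i\in S)\ge q|S|-qd.\tag{4.5}$$
Let $B'\subset B$ be maximal with property (b), and put $\mathbb K'=\mathbb K(\bar z^i:i\in B')$. By (4.4), for any $g$ of the $q$ variables, some nonzero polynomial over $\mathbb K'$ in these variables, of degree at most $l$, vanishes at all $\bar z^i$ with $i\in B'$. By maximality it also vanishes at each $\bar z^i$ with $i\in B\setminus B'$. Each of the latter points therefore has transcendence degree at most $g-1$ over $\mathbb K'$. Now (4.5) gives
$$q|B|-qd\le q|B'|+(g-1)|B\setminus B'|,$$
so $|B\setminus B'|\le2d$.

By (4.5) with $q=1$, the $z^i_1$ take at least $n-d$ distinct values, and those with $i\notin B$ are distinct. Removing at most $d$ indices of $B$ thus leaves distinct values. Let $B_2$ consist of these indices and $B\setminus B'$. □

*Proof of Theorem 4.2.* (1) Suppose that $\mathrm{ML}/\operatorname{cond}(R)\to0$ along a sequence $\Theta=U_\nu^T\operatorname{diag}(\theta)U_\nu$, where $U_\nu$ is orthogonal and $\theta_1\ge\dots\ge\theta_d>0$ depend on $\nu$. We may assume that $U_\nu\to U$. All constants below are independent of $\nu$, which is taken large.

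*Step 1: the nondegenerate sites.* Take $B$ from Lemma 4.3, and let $S$ be its complement. The sites $Ux^i$, $i\in S$, are generic, and their responses are nondegenerate. By Remark 3.5, the estimates (3.8) with the weights (4.2) apply uniformly to the principal submatrix $R_S$. After passing to a subsequence, its selected lower set $L$ is fixed. Let $m_*$ be the least weight on $L$, and let $q$ be the largest index of a variable occurring in $L$. Put
$$T=\max\Big\{\frac1{m_*},\ \max_{i\ne j}\frac1{(x^i-x^j)^T\Theta(x^i-x^j)}\Big\}\ge1.$$
In the maximum in (2.1), take $a$ supported on $S$, or $a=e_i-e_j$. Together with (4.3) in dimension $q$, this yields
$$\sigma^2\gtrsim T,\qquad\det R_S\gtrsim T^{-nq/(q+1)}.\tag{4.6}$$
Take $l,B_1,B_2$ for this $q$. Put $u=1$ if $q=1$, and $u=l+1$ otherwise. Then
$$\min(1,\theta_q)^{-(l+1)}\le T^u.\tag{4.7}$$
For $q\ge2$ this holds because $e_q\in L$. For $q=1$ it holds because $m_*=\min(1,\theta_1)^{|S|-1}$ and $|S|-1\ge\kappa+1$.

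*Step 2: cardinal functions.* Let $\mathcal H_c$ be the reproducing kernel Hilbert space of $\exp(-ch^T\Theta h)$. We use the following standard facts [15, 16].

- We have $|f(x)|\le\|f\|_c$ and $\|f\tilde f\|_{c}\le\|f\|_{c/2}\|\tilde f\|_{c/2}$.
- With $z=U_\nu(x-x^i)$, the function $z^\alpha\exp(-c\sum_k\theta_kz_k^2)$ has squared norm $\alpha!/(2c\theta)^\alpha$.
- For $i\in Q$, the least squared norm in $\mathcal H_1$ of a function equal to $1$ at $x^i$ and to $0$ at the other sites of $Q$ is $(R_Q^{-1})_{ii}=\det R_{Q\setminus\{i\}}/\det R_Q$. The same holds in $\mathcal H_c$ with $c\Theta$ in place of $\Theta$.

Say that $(i,Q)$ *has cost* $\zeta$ if, for each fixed $c>0$, there is a function of squared norm $O(T^\zeta)$ in $\mathcal H_c$ that equals $1$ at $x^i$ and $0$ at all $x^j$, $j\in Q\setminus\{i\}$. By the product inequality, costs add under unions of the sets $Q$. There are three basic estimates.

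- The pair $(i,\{j\})$ has cost $1$, by the formula for two sites and the definition of $T$. Hence $(i,B_2)$ has cost $3d$ for every $i$.
- For $i\in S$, the pair $(i,S)$ has cost $1$. Indeed, replacing $\Theta$ by $c\Theta$ changes the weights only by bounded factors, so the least eigenvalue of $R_S$ remains comparable to $m_*$.
- For $i\in S\cup B_1$, the pair $(i,B_1)$ has cost $u$, with a function that stays bounded at all sites.

To prove the last estimate, work in the first $q$ coordinates $\bar z$ of $U_\nu x$, and evaluate the sites in these coordinates. By (b) and continuity, $B_1$ has Lagrange polynomials $P_j$ of degree at most $l$ with bounded coefficients. For $i\in B_1$ take $P_i$. For $i\in S$ take
$$1-\sum_{j\in B_1}P_j(\bar z)\,\frac{z_1-z^i_1}{z^j_1-z^i_1},$$
whose denominators stay away from zero by (a). Multiply the polynomial by the Gaussian centered at $x^i$. The norm formula and (4.7) give the claim.

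*Step 3: restoring the remaining sites.* For $i\in S$, the pair $(i,S\cup B_1)$ has cost $u+1$; let $f_i$ be the corresponding functions. If $j\in B_1$ and $f$ is the function for $(j,B_1)$, then $f-\sum_{i\in S}f(x^i)f_i$ shows that $(j,S\cup B_1)$ has cost $u+1$ as well.

Consequently $(i,\{1,\dots,n\})$ has cost $u+1+3d$ for all $i\in S\cup B_1$. For $j\in B_2$, correct the function for $(j,B_2)$ in the same way on $S\cup B_1$. Its squared values are $O(T^{3d})$. Thus every pair $(j,\{1,\dots,n\})$ has cost $u'=u+1+6d$.

Adding the sites of $B_1$, and then those of $B_2$, one at a time, we obtain
$$\det R\gtrsim T^{-\kappa(u+1)-3du'}\det R_S,\qquad\operatorname{cond}(R)\le n\operatorname{tr}R^{-1}\lesssim T^{u'}.$$
Since $q+1\le2g$, we have $(q+1)(u+1)\le9d+3\le11d$, and hence $(q+1)u'\le6d^2+17d\le15d^2$. By (4.6), $\mathrm{ML}/\operatorname{cond}(R)\gtrsim T^\zeta$, where
$$(q+1)\zeta\ge n-11d\kappa-15d^2(3d+1)\ge n-58d^3>0.$$
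As $T\ge1$, this is a contradiction.

(2) Consider the map $(P,W)\mapsto(P(Wx^i))_{i\le n}$, where $P$ is a polynomial of degree at most $3$ on $\mathbb R^q$ and $W\in\mathbb R^{q\times d}$. Take its derivative at $P=\sum_jz_j^3$ and $W=(I_q,0)$. The range contains the value vectors of all monomials of degree at most $3$ in $x_1,\dots,x_q$, and of the monomials $x_j^2x_k$ with $j\le q<k$. These are $n$ distinct monomials, so the derivative is surjective. Hence there is a nonempty open set of nonconstant responses of the form $y_i=P(Wx^i)$, with distinct points $Wx^i$.

For such data, $\Theta=\tau W^TW$ gives the isotropic Gaussian model at the sites $Wx^i\in\mathbb R^q$. Apply Theorem 4.1(1) there, on the ray through $w=(1,\dots,1)$. We have $D\le3$, and $E_j$ is at least the $j$th smallest degree of a monomial in $q$ variables. Thus
$$G\le\sum_{|\alpha|\le3}(3-|\alpha|)-\Big(n-\binom{q+3}3\Big)=\binom{q+3}2-q(d-q)<0,$$
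because $d-q\ge q\ge7$. So $\mathrm{ML}\to0$ as $\tau\to0$. For each $\tau>0$ the matrix $R$ is nonsingular. By continuity, we may replace $\Theta$ by the positive definite matrix $\Theta+\varepsilon I$, with $\varepsilon=\varepsilon(\tau)$ small enough. □

## 5. Where Model Training Breaks Down

The first observation shows that genericity in Theorem 3.1(3), and constant regression in Theorem 4.2(1), cannot be omitted.

**Observation 1.** *In the Gaussian model, let $\Theta_0$ be positive semidefinite. Suppose that $\Theta_0(x^i-x^j)=0$ for exactly one pair of distinct sites, and that rows $i$ and $j$ of $F$ differ. Then, for every $Y$, $\mathrm{ML}\to0$ as positive definite $\Theta$ tends to $\Theta_0$.*

*Proof.* The kernel of $R(\Theta_0)$ is spanned by $e_i-e_j$, which is not orthogonal to $\mathcal F$. So $R(\Theta_0)$ is positive definite on $\mathcal F^\perp$. By (2.1), $\sigma^2$ stays bounded, while $\det R\to0$. □

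With linear regression and $\Theta_0=\operatorname{diag}(1,0,\dots,0)$, this happens whenever exactly one pair of sites shares its first coordinate. If full matrices are allowed, $d\ge2$, and no two pairs of sites have parallel differences, a suitable $\Theta_0$ exists for every $p\ge1$.

The second observation shows that $\Phi_{|J|+1}$ in Convention 1 cannot be replaced by $\Phi_{|J|}$.

**Observation 2.** *Let $d=1$ and $p=0$, and take the sites $0,1,2,3$. Define $\varphi\in\Phi_1$ by*
$$\varphi(h)=e^{-h^2}\sum_{j\ge1}\eta_j\cos(\omega_jh),\qquad\eta_j=c\,2^{-5^j},\quad\omega_j=2^{5^{j+1}},\quad\sum_j\eta_j=1,$$
*and let $r(h)=\varphi(sh)$. Put $\Delta_i=y_{i+1}-y_i$. Then $\inf_{s>0}\mathrm{ML}=0$ on the open set $|\Delta_1+\Delta_3|<2|\Delta_2|$.*

*Proof.* Choose $\tau\in(0,\pi)$ with $\Delta_1+\Delta_3=2\Delta_2\cos\tau$. Then $Y$ is a combination of the value vectors of $1$, $\cos\tau x$ and $\sin\tau x$. Let $C=(\cos\tau(x^i-x^k))_{i,k}$, which has rank two. For $s=\tau/\omega_j$,
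$$R=(1-\eta_j)\mathbf 1\mathbf 1^T+\eta_jC+O(\eta_j^5),$$
so $\det R\lesssim\eta_j^5$. By Lemma 3.3, the matrix of the Gaussian factor is $\gtrsim\mathbf 1\mathbf 1^T$. The Schur product theorem then gives $R\gtrsim\eta_jC$, and (2.1) gives $\sigma^2\lesssim1/\eta_j$. Hence $\mathrm{ML}\lesssim\eta_j\to0$. □

## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$, $n$ | Number of input variables and of sites |
| $F$, $\mathcal F$, $p+1$ | Regression matrix, its range and its rank |
| $R$, $\lambda_j$ | Correlation matrix and its eigenvalues, in decreasing order |
| $\theta$, $\Theta$ | Vector and matrix of distance weights |
| $\mathcal K$ | Model class of Convention 1 |
| $v_\alpha$, $m_\alpha$ | Value vector and weight of the monomial $x^\alpha$ |
| $\delta(Y)$ | Distance to the degenerate responses |
| $e_k$, $\mathbf 1$ | Standard basis vector and vector of ones |
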